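\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{One Gossip Matrix for All Data and Optimizers: Universal Cluster Formation in Serverless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much cluster formation in serverless federated learning (FL) can gain by knowing the devices' data and optimizers and by changing over time. Let $\beta$ be the largest number of pairwise unlinked neighbors of a device. We prove that every $N$-device network has one gossip matrix $W$, computed from the graph alone, such that $I-A\preceq K(I-W)$ for \emph{every} symmetric gossip matrix $A$ on the network, where $K=O(\min\{\beta^4,\beta\log^2N\})$. The first bound is independent of network size and degrees, and is an absolute constant for unit-disk wireless networks. The second is optimal up to the logarithmic factor. Thus a class of networks closed under device removal admits a bounded $K$ if and only if its $\beta$ is bounded. From every initial state, $W$ competes with all time-varying positive semidefinite schedules, and its accelerated form competes with all doubly stochastic schedules, including asymmetric ones. For strongly convex training with heterogeneous optimizers, its cumulative effective error is within $O(K^2)$ of that of every symmetric schedule, on every dataset and every mini-batch sequence. Devices can construct such a matrix without a coordinator. On unit-disk networks, one explicit intra-cluster regime and one inter-cluster regime suffice, whereas clustering along the spectral bottleneck can be slower by a factor $\Omega(N)$.
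\end{abstract}

\section{Introduction}
\label{sec:intro}

In serverless FL, devices alternate local training with gossip over device-to-device (D2D) links. Each device has a total mixing weight of one to divide among its neighbors. Forming clusters, scheduling links and tuning weights are all ways of spending this budget.

Wang, Chiang and Poor~\cite{ssd} ask how and when a serverless network should form clusters. Their method, SSD-FL, alternates intra-cluster and inter-cluster gossip. It selects clusters by combining graph conductance with scores for data and optimizer heterogeneity. Like other work on topology design~\cite{dcliques,lebars,dandi}, it starts from the premise that the communication pattern should be fitted to the learning problem. Fitting has a cost, as two settings illustrate:
\begin{itemize}
\item \textbf{Wireless sensor networks} collect data whose distribution drifts after deployment. Clusters fitted to that distribution may have to be formed again and again.
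\item \textbf{Networks of independently owned devices} may be unable to share label frequencies, data samples or optimizer settings, all of which enter the scores of~\cite{ssd}.
\end{itemize}

We therefore examine the premise itself. Can a design that sees only the graph compete with every design that sees everything? Maximizing the spectral gap does not settle this. The gap describes the worst disagreement pattern, while a data-aware design can spend the whole budget on the pattern that actually occurs. A design that ignores the data has to serve all patterns with one budget.

We show that this is possible, and identify the obstruction. A device with many pairwise unlinked neighbors may need to know which of them matters. If there is no such device, then one fixed matrix serves every pattern within a constant factor of the best matrix for that pattern, however large, dense or irregular the network is.

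\subsection{Outline and Summary of Contributions}
Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:theory} contains the main results, Sec.~\ref{sec:formation} the algorithms, and Sec.~\ref{sec:eval} the lower bounds. Proofs are in the appendices. Our contributions are the following.
\begin{itemize}
\item \textbf{A universal gossip matrix:} One matrix dominates all symmetric gossip matrices in the semidefinite order, up to a factor $O(\min\{\beta^4,\beta\log^2N\})$ (Theorem~\ref{thm:main}). It approximately maximizes every Laplacian eigenvalue and every cut weight at once.
\item \textbf{Guarantees on every instance:} This matrix competes with time-varying, data-aware schedules, both in consensus (Theorem~\ref{thm:consensus}) and in training with heterogeneous optimizers (Theorem~\ref{thm:training}).
\item \textbf{Cluster formation from the graph alone:} We give an explicit two-regime rule for wireless networks (Theorem~\ref{thm:wireless}) and an $O(\log N)$-round construction for general networks (Corollary~\ref{cor:distributed}).
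\item \textbf{When the data must be consulted:} For classes closed under device removal, bounded $\beta$ is necessary as well as sufficient (Corollary~\ref{cor:dichotomy}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\subsection{Clustering and topology design for FL}
Semi-decentralized FL combines D2D consensus inside clusters with aggregation across them~\cite{lin}. Recent serverless designs use spectral splitting~\cite{ssd} or gossip among cluster heads~\cite{zheng}. Partitions with provably large inner conductance are constructed in~\cite{ogt}. Inner conductance controls agreement within a cluster, but Sec.~\ref{ssec:bottleneck} shows that it can be a poor guide to agreement across the network.

Other methods fit the topology to label distributions~\cite{dcliques,lebars}, refit the weights to current gradients~\cite{dandi}, or optimize the activation probabilities of matchings~\cite{matcha}. Vogels et al.~\cite{vogels} show that learning depends on more of the spectrum than the gap. We bound what such choices can gain over a single fixed matrix.

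\subsection{Fastest mixing and graph structure}
The closest mathematical work concerns the fastest mixing Markov chain of Boyd, Diaconis and Xiao~\cite{bdx}, which maximizes the spectral gap. Roch~\cite{roch} studied its dual. Olesker-Taylor and Zanetti~\cite{otz} related the optimal gap to vertex and matching conductance, with a $\log N$ loss. Kwok, Lau and Tung~\cite{klt} and Jain, Pham and Vuong~\cite{jpv} reduced the loss to the logarithm of the maximum degree, and~\cite{sj} gives refinements for special graph classes. Higher eigenvalues are treated in~\cite{klt}, with a separate optimal matrix for each index. These works optimize a scalar. We approximate the greatest element of the whole feasible set in the semidefinite order, and we know of no earlier result of this kind. The parameter $\beta$, called neighborhood independence, is familiar from distributed coloring~\cite{be} and matching sparsification~\cite{ms}.

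Our proofs borrow several ideas. Overlapping clusters of small radius go back to Awerbuch and Peleg~\cite{ap}. Bounding a difference across a link by quantities attached to its endpoints is the idea of a Haj{\l}asz gradient~\cite{hajlasz}. Averaging solutions that are cheap under changing prices follows R\"acke~\cite{racke} and the multiplicative weights method~\cite{ahk}. The telescoping in Theorem~\ref{thm:consensus} resembles that for products of projections~\cite{gao}, and polynomial acceleration of gossip is standard~\cite{bbg}. The new steps are covers whose quality depends only on $\beta$ (Sec.~\ref{ssec:covers}) and their combination across all price scales without a logarithmic loss (Proposition~\ref{prop:price}).

\section{System Model}
\label{sec:model}

\subsection{Network model}
The network is a simple undirected graph $G=(V,\mathcal E)$ with $N$ devices and at least one link. We write $\Nb(v)$ for the neighbors of $v$ and $\Nb[v]=\Nb(v)\cup\{v\}$. A set is \emph{independent} if no two of its members are linked. Let $\beta=\beta(G)$ be the largest size of an independent subset of any $\Nb(v)$. Removing devices cannot increase $\beta$.

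This parameter can be small even when degrees are large. In a unit-disk network, where points in the plane are linked if they are within distance one, $\beta\le5$. If links are always present up to distance one, absent beyond distance $q$, and arbitrary in between, then $\beta\le(2q+1)^2$ by comparing areas. If the links come from fully connected groups and each device joins at most $r$ groups, then $\beta\le r$.

For link weights $w\ge0$, let $\deg_w(v)=\sum_u w_{uv}$ and
\begin{equation}
E_w(f)=f^{\mathsf T}L_wf=\sum_{\{u,v\}\in\mathcal E}w_{uv}\big(f(u)-f(v)\big)^2 .
\end{equation}
Call $w$ \emph{feasible} if $\deg_w(v)\le1$ for all $v$. The symmetric gossip matrices form the set $\A(G)=\{I-L_w: w\text{ feasible}\}$. It contains the intra-cluster and inter-cluster matrices of every clustering, under every symmetric weighting rule. Define
\begin{equation}
\D(f)=\max_{A\in\A(G)}f^{\mathsf T}(I-A)f .
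\end{equation}
This measures disagreement between neighbors without reference to a particular design. Its square root is a seminorm. For vector-valued $f$, quadratic forms are summed over coordinates before taking the maximum. Norms are Euclidean.

\begin{definition}[Universal matrix]
A positive semidefinite (PSD) matrix $W\in\A(G)$ is $K$-universal if
\begin{equation}\label{eq:univ}
\D(f)\le K\,f^{\mathsf T}(I-W)f\quad\text{for all }f,
\end{equation}
that is, if $I-A\preceq K(I-W)$ for all $A\in\A(G)$.
\end{definition}
The matrix $A$ may depend on $f$, while $W$ may not. Taking $A=W$ shows that $K\ge1$.

\subsection{ML model training mechanisms}
Device $i$ holds a machine learning (ML) model $x_i^t\in\mathbb R^d$. Under a schedule $A_0,A_1,\dots$, the models evolve as
\begin{equation}\label{eq:update}
x^{t+1}=A_tx^t-\eta\,d^t .
\end{equation}
Let $\T$ be the set of training steps. For $t\notin\T$ we have $d^t=0$. For $t\in\T$,
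\begin{equation}\label{eq:opt}
d_i^t=\!\!\sum_{p\in\T,\ t-\tau<p\le t}\!\!\kappa_i(t,p)\nabla F_i^p(x_i^p)+\mu_i\big(x_i^t-x_i^{r(t)}\big).
\end{equation}
Here $F_i^p$ is the mini-batch loss of device $i$ at step $p$, and the integer $\tau\ge1$ is the memory length. The coefficients satisfy $\kappa_i(t,p)\in[0,1]$, $\kappa_i(t,t)=1$ and $\mu_i\in[0,\mu]$. The anchor $r(t)\in\T$ satisfies $t-\tau<r(t)\le t$.

This includes the mixture of SGD, momentum and proximal SGD in~\cite{ssd}. There $\tau$ is the length of an intra-cluster regime, $r(t)$ is its first step, and $\kappa_i(t,p)$ equals $\rho_i^{t-p}$ for $p\ge r(t)$ and zero otherwise.

\subsection{Theoretical Background}
Only Theorem~\ref{thm:training} needs an assumption on the losses.

\begin{assumption}[Losses]\label{ass:loss}
Every $F_i^p$ is $\gamma$-smooth and $\alpha$-strongly convex, with $\alpha>0$.
\end{assumption}

We assume no bound on gradients, noise or data heterogeneity. We use two published results.

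\begin{fact}[Motzkin--Straus~\cite{motzkin}]\label{fact:ms}
Let $M$ be the adjacency matrix of a graph whose independent sets have size at most $\beta$. Then $q^{\mathsf T}(I+M)q\ge1/\beta$ for every probability vector $q$.
\end{fact}

\begin{fact}[Low-radius partitions~\cite{mpx}]\label{fact:mpx}
For any graph on at most $N$ vertices, one can sample $m=O(\log N)$ partitions into clusters with heads so that the following holds with high probability. Every vertex is joined to its head by a path of length $O(\log N)$ inside its cluster, and every link lies inside a cluster in at least $m/4$ of the partitions. The sampling takes $O(\log N)$ rounds of neighbor communication.
\end{fact}

One sample of the exponential-shift partition of~\cite{mpx}, with a suitable constant parameter, keeps each link with probability at least $1/2$. Fact~\ref{fact:mpx} follows by independent repetition and a Chernoff bound.

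\section{Theoretical Results}
\label{sec:theory}

We first construct overlapping clusters in which any two neighbors have much of their membership in common. We then convert these into link weights that respect every device's budget. Finally, we compare the resulting dynamics with arbitrary schedules.

\subsection{Properties of overlapping clusters}
\label{ssec:covers}

\begin{definition}[Cover]
Let $0<s\le1$. An $(s,R)$-cover of a graph $H$ consists of a finite set $\mathcal C$ of clusters, a head $h(c)\in V(H)$ for each $c\in\mathcal C$, and a nonnegative unit vector $a_v\in\mathbb R^{\mathcal C}$ for each vertex $v$, such that
\begin{itemize}
\item $a_v(c)>0$ implies $\operatorname{dist}_H(v,h(c))\le R$, and
\item $\langle a_u,a_v\rangle\ge s$ for every link $\{u,v\}$.
\end{itemize}
\end{definition}

The first lemma removes all dependence on the size of the network.

\begin{lemma}[Bounded lists of heads]\label{lem:lists}
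If $\beta(H)\le\beta$, each vertex $v$ can be given a nonempty list of at most $(\beta+1)^\beta$ vertices, all within distance $\beta$ of $v$, so that the lists of any two neighbors intersect.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lists}.\end{proof}

These lists give a cover with exponentially small $s$. The next lemma lets us replace $s$ by roughly its square root.

\begin{lemma}[Common membership]\label{lem:common}
Take an $(s,R)$-cover of $H$ and a nonempty set $X\subseteq V(H)$ whose independent subsets have size at most $\beta$. Some nonnegative combination $b$ of $\{a_u:u\in X\}$ satisfies $\|b\|=1$ and
\begin{equation}
\langle b,a_u\rangle\ge\sqrt{s/\beta}\quad\text{for all }u\in X .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:covers}.\end{proof}

\begin{proposition}[Covers]\label{prop:covers}
Every graph $H$ with at most $N$ vertices and $\beta(H)\le\beta$ has a $(\frac1{8\beta},3\beta)$-cover and a $(\frac14,O(\log N))$-cover.
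\end{proposition}
\begin{proof}See Appendix~\ref{app:covers}.\end{proof}

\subsection{The universal matrix}
A cover lets us compare two neighbors through their shared heads. Doing this directly would overload the heads. We therefore put a price on each device's budget and construct weights that are cheap under any given prices.

\begin{proposition}[Weights for given prices]\label{prop:price}
Suppose every induced subgraph of $G$ has an $(s,R)$-cover, and set $K_0=48\beta(R+1)^2/s$. For all prices $p_v>0$ there are weights $w\ge0$ such that $\D(f)\le E_w(f)$ for all $f$, and
\begin{equation}\label{eq:price}
\sum_vp_v\deg_w(v)\le K_0\sum_vp_v .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:price}.\end{proof}

Averaging over a suitable sequence of prices gives the main result.

\begin{theorem}[Universal gossip]\label{thm:main}
There is an absolute constant $C$ such that every network has a $K$-universal matrix with
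\begin{equation}
K\le C\min\{\beta^4,\ \beta\log^2N\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

In the effective loss of~\cite{ssd}, a clustering enters through the regularizer $\frac1{2\eta}x^{\mathsf T}(I-A)x$. By Theorem~\ref{thm:main}, no clustering makes this term more than $K$ times stronger than $W$ does, at any point $x$.

Let $\lambda_k$ denote the $k$-th smallest eigenvalue, and put $\lambda_k^*=\max_{A\in\A(G)}\lambda_k(I-A)$. Let $\nu(S)$ be the size of a largest matching between $S$ and its complement. The matching conductance of~\cite{otz} is $\Upsilon=\min_{0<|S|\le N/2}\nu(S)/|S|$.

\begin{corollary}[All eigenvalues and all cuts]\label{cor:spectral}
A $K$-universal matrix satisfies $\lambda_k(I-W)\ge\lambda_k^*/K$ for every $k$, and $\sum_{u\in S,v\notin S}W_{uv}\ge\nu(S)/K$ for every $S$. Consequently,
\begin{equation}\label{eq:cheeger}
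\Upsilon^2/(2K^2)\le\lambda_2^*\le4\Upsilon .
\end{equation}
\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For bounded $\beta$, \eqref{eq:cheeger} removes the logarithmic factor from the Cheeger inequalities of~\cite{otz,klt,jpv}, whatever the degrees.

\subsection{Consensus and convergence}
The next two results hold for each realized schedule. The competing matrices may therefore be chosen with full knowledge of the data, the optimizers and all future randomness.

Define $p_n$ by $p_n(\cos\vartheta)=\frac{\sin((2n+1)\vartheta/2)}{(2n+1)\sin(\vartheta/2)}$. It is a polynomial of degree $n$ with $p_n(1)=1$. The vector $p_n(W)x$ can be computed in $n$ gossip steps, because $P_n=(2n+1)p_n$ satisfies $P_0=1$, $P_1=1+2\lambda$ and $P_{n+1}=2\lambda P_n-P_{n-1}$.

\begin{theorem}[Consensus against every schedule]\label{thm:consensus}
Let $0\preceq W\preceq I$ satisfy~\eqref{eq:univ}. Let $x\perp\one$, $x^T=A_{T-1}\cdots A_0x$ and $n\ge1$.
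\begin{enumerate}
\item If all $A_t\in\A(G)$ are PSD, then
\begin{equation}\label{eq:psd}
\|W^nx\|\le\|x^T\|+\sqrt{\frac{KT}{2n}}\,\|x\| .
\end{equation}
If this schedule halves the norm of every $x\perp\one$, and $W\one=\one$, then $\lambda_2(I-W)\ge1/(4KT)$.
\item If the $A_t$ are arbitrary doubly stochastic matrices supported on the links and the diagonal, then
\begin{equation}\label{eq:ds}
\|p_n(W)x\|\le\|x^T\|+\frac{\sqrt K\,T}{n}\,\|x\| .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:consensus}.\end{proof}

The first part covers all matrices allowed in the analysis of~\cite{ssd}, with clusters that may change at every step. Whatever they achieve in $T$ steps, $W$ achieves up to an error $\varepsilon\|x\|$ in $O(KT/\varepsilon^2)$ steps. The second part also allows links to be used asymmetrically, and needs $O(\sqrt K\,T/\varepsilon)$ steps.

During training, the gradients depend on the iterates and hence on the schedule. For any target model $\theta$, define the cumulative effective error
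\begin{equation}\label{eq:J}
J_T(x;\theta)=\alpha\!\!\sum_{t\in\T,\,t<T}\sum_i\|x_i^t-\theta\|^2+\frac1\eta\sum_{t<T}\D(x^t).
\end{equation}
As in the effective loss of~\cite{ssd}, disagreement across links has weight of order $1/\eta$. Using $\D$ makes the criterion the same for all schedules.

\begin{theorem}[Training with heterogeneous optimizers]\label{thm:training}
Let Assumption~\ref{ass:loss} hold, let $\Gamma=(\gamma+\mu)\tau^2$, and let $0<\eta\le\alpha/(53\Gamma^2)$. Let $x^t$ follow \eqref{eq:update}--\eqref{eq:opt} with arbitrary $A_t\in\A(G)$. Let $y^t$ follow the same rules, with the same initial models, optimizers and mini-batches, but with a fixed $K$-universal matrix $W$. Then for all $T$ and $\theta$,
\begin{align}
\sum_{t<T}\D(y^t)&\le514K^2\sum_{t<T}\D(x^t),\label{eq:train1}\\
J_T(y;\theta)&\le642K^2\,J_T(x;\theta).\label{eq:train2}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:training}.\end{proof}

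Theorem~\ref{thm:training} compares two actual runs on the same problem. The factor does not depend on the data, the horizon or the condition number, although the admissible step size depends on $\alpha$ and $\Gamma$. We make no such claim for the first term of~\eqref{eq:J} alone.

\section{Cluster Formation}
\label{sec:formation}

\subsection{Two regimes for wireless networks}
Suppose the devices are partitioned into cliques, each linked to at most $D\ge1$ other cliques. In a unit-disk network, the usual grid of half-open squares of side $1/\sqrt2$ gives $D\le20$. Algorithm~\ref{alg:wireless} keeps the two-regime structure of~\cite{ssd}, but restricts the inter-cluster regime to matchings.

\begin{algorithm}[h]
\caption{\textsc{Cliques and Matchings}}
\label{alg:wireless}
\begin{algorithmic}[1]
\STATE Take the cliques as clusters.
\STATE For each pair of linked clusters $a,b$, greedily choose a maximal matching $M_{ab}$ between them.
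\STATE \textbf{Intra-cluster matrix} $P$: average uniformly within each cluster.
\STATE \textbf{Inter-cluster matrix} $B$: give weight $1/(2D)$ to each matched link and zero to all other links.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Two regimes suffice]\label{thm:wireless}
The matrices $P,B\in\A(G)$ are PSD. The matrix $PBP$ satisfies~\eqref{eq:univ} with $K=8D$, and $(P+B)/2$ is $40D$-universal.
\end{theorem}
\begin{proof}See Appendix~\ref{app:formation}.\end{proof}

Since $P^2=P$, alternating the two regimes produces the powers of $PBP$. Theorem~\ref{thm:consensus} thus applies to this alternation, with $K\le160$ on every unit-disk network. Theorem~\ref{thm:training} applies to $(P+B)/2$. No assumption is made on how the devices are placed.

\subsection{General networks}
Algorithm~\ref{alg:general} is the construction behind Theorem~\ref{thm:main}. It needs an upper bound on $\beta$. It consists of polynomially many elementary graph operations and convex quadratic programs, the latter from Lemma~\ref{lem:common}.

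\begin{algorithm}[h]
\caption{\textsc{Universal Weights}}
\label{alg:general}
\begin{algorithmic}[1]
\STATE Take $(s,R)$ from Proposition~\ref{prop:covers} and $K_0$ from Proposition~\ref{prop:price}. Set $\epsilon=1/(2K_0N)$ and $T_0=\lceil N\ln N\rceil$.
\FOR{$t=0,\dots,T_0-1$}
\STATE Let $q^t$ be the probability vector with $q_v^t\propto\exp\big(\epsilon\sum_{r<t}\deg_{w^r}(v)\big)$.
\STATE Obtain $w^t$ from Proposition~\ref{prop:price} with $p_v=q_v^t+1/N$.
\ENDFOR
\STATE Set $\bar w=\frac1{T_0}\sum_tw^t$ and $K=2\max_v\deg_{\bar w}(v)$.
\STATE \textbf{Return} $W=I-L_{\bar w}/K$ and the certified factor $K$.
\end{algorithmic}
\end{algorithm}

No global coordinator is needed. The devices sample the partitions of Fact~\ref{fact:mpx}. Each head collects its cluster's links and runs Algorithm~\ref{alg:general} on them, with singletons using the identity. This gives one block-diagonal matrix per partition.

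\begin{corollary}[Serverless initialization]\label{cor:distributed}
With high probability, the average of these block-diagonal matrices is $K$-universal with $K=O(\min\{\beta^4,\beta\log^2N\})$. It is computed in $O(\log N)$ rounds of neighbor communication, with unrestricted message sizes and no exchange of data or optimizer settings.
\end{corollary}
\begin{proof}See Appendix~\ref{app:formation}.\end{proof}

\section{Analytical Evaluation}
\label{sec:eval}
We evaluate the results on two network architectures. All statements are proved, and we report no simulations.

\subsection{Networks with hubs}

\begin{proposition}[The cost of ignoring the data]\label{prop:star}
On a star with $\beta$ leaves, every $K$-universal matrix has $K\ge\beta$. Moreover, fix $n\le\beta/4$ and any random doubly stochastic schedule chosen independently of the initial state. There is an $x\perp\one$ for which $\mathbb E\|x^n\|\ge\|x\|/3$, although one step of a suitable clustering sends $x$ to zero.
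\end{proposition}
\begin{proof}See Appendix~\ref{app:eval}.\end{proof}

A class with unbounded $\beta$ that is closed under device removal contains arbitrarily large stars. Together with Theorem~\ref{thm:main}, this proves the following.

\begin{corollary}[Characterization]\label{cor:dichotomy}
A class of networks closed under device removal has $K$-universal matrices with a common finite $K$ if and only if $\beta$ is bounded on the class.
\end{corollary}

\subsection{Networks with bottlenecks}
\label{ssec:bottleneck}
Place $N=2n$ devices at $(0,i/n)$ and $(1,i/n)$ for $1\le i\le n$, where $n\ge3$. The unit-disk network consists of two cliques joined by a perfect matching. Its Fiedler cut separates the cliques. Metropolis weights, as used in the experiments of~\cite{ssd}, give a link the weight $1/(1+\max\{d_u,d_v\})$, where $d_u,d_v$ are degrees in the active graph.

\begin{proposition}[Clustering along the bottleneck]\label{prop:bottleneck}
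Suppose each step uses Metropolis weights either on the full network or within clusters that refine the Fiedler cut. Then halving the initial state that equals $1$ on one clique and $-1$ on the other takes at least $N/8$ steps. Algorithm~\ref{alg:wireless}, applied to the two cliques, reaches exact consensus from every state in two steps.
\end{proposition}
\begin{proof}See Appendix~\ref{app:eval}.\end{proof}

The two cliques have perfect internal connectivity. The loss arises because the inter-cluster regime keeps spending almost all of its budget inside them.

\section{Conclusion}
On networks with bounded neighborhood independence, gossip can be designed from the graph alone. Knowledge of the data and optimizers, and the freedom to change clusters over time, improve the criteria of Sec.~\ref{sec:theory} by at most a constant factor at a given accuracy. Among classes closed under device removal, large induced stars are the only obstruction.

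Several questions remain. The best size-independent factor lies between $\beta$ and $O(\beta^4)$, and we have not determined it. The constant in Theorem~\ref{thm:main} is large and has not been optimized. Theorem~\ref{thm:training} does not cover nonconvex losses, and our comparisons do not cover protocols that store and relay extra copies of models.

\onecolumn
\appendices

\section{Proof of Lemma~\ref{lem:lists}}
\label{app:lists}
Start with the lists $\Lambda_0(v)=\{v\}$. Call a link \emph{open} if the current lists of its endpoints are disjoint. Lists will only grow, so a closed link stays closed. For $r=1,\dots,\beta$, perform the following round.

Let $H_r$ be the graph on $V(H)$ formed by the links that are open under $\Lambda_{r-1}$. Choose a maximal independent set $I_r$ of $H_r$. For each vertex $v$, the set $Z_r(v)=I_r\cap\Nb_{H_r}[v]$ is nonempty by maximality. Let $Y_r(v)$ be a maximal subset of $Z_r(v)$ that is independent \emph{in $H$}, and put
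\begin{equation}
\Lambda_r(v)=\Lambda_{r-1}(v)\cup\bigcup_{y\in Y_r(v)}\Lambda_{r-1}(y).
\end{equation}
If $v\in I_r$, then $Y_r(v)=\{v\}$. Otherwise $Y_r(v)$ is an independent subset of $\Nb_H(v)$. In both cases $1\le|Y_r(v)|\le\beta$. By induction, $\Lambda_r(v)$ has at most $(\beta+1)^r$ elements, all within distance $r$ of $v$.

We claim that
\begin{equation}\label{eq:meet}
y\in I_r\ \text{ and }\ u\in\Nb_H[y]\quad\Longrightarrow\quad\Lambda_r(u)\cap\Lambda_{r-1}(y)\ne\emptyset .
\end{equation}
This is immediate if $u=y$ or if the link $\{u,y\}$ was closed before round $r$. Otherwise $y\in Z_r(u)$. If $y\in Y_r(u)$, then $\Lambda_{r-1}(y)\subseteq\Lambda_r(u)$. If not, then $y$ is linked in $H$ to some $y'\in Y_r(u)$. Both $y$ and $y'$ lie in $I_r$, so their link was closed before round $r$. Hence $\Lambda_{r-1}(y)$ meets $\Lambda_{r-1}(y')\subseteq\Lambda_r(u)$. This proves~\eqref{eq:meet}.

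Fix $v$ and choose $y_r\in Y_r(v)$ for each $r$. Since $\Lambda_{r-1}(y_r)\subseteq\Lambda_r(v)$, \eqref{eq:meet} gives
\begin{equation}\label{eq:open}
\{u,v\}\text{ is open after round }r\quad\Longrightarrow\quad u\notin\Nb_H[y_r].
\end{equation}
Suppose some link $\{u,v\}$ is open after round $\beta$. It was then open after every round, so $u\notin\Nb_H[y_r]$ for all $r$. In particular $y_r\ne v$, and therefore $\{y_r,v\}$ is a link of $H_r$. That link was open after every round $q<r$, so \eqref{eq:open} gives $y_r\notin\Nb_H[y_q]$. Thus $y_1,\dots,y_\beta,u$ are $\beta+1$ distinct, pairwise unlinked neighbors of $v$, a contradiction. \hfill$\square$

\section{Proofs of Lemma~\ref{lem:common} and Proposition~\ref{prop:covers}}
\label{app:covers}

\emph{Lemma~\ref{lem:common}.} Let $z=\sum_{u\in X}q_ua_u$ be the point of smallest norm in the convex hull of $\{a_u:u\in X\}$. All inner products $\langle a_u,a_{u'}\rangle$ are nonnegative, and they are at least $s$ when $u$ and $u'$ are equal or linked. Fact~\ref{fact:ms}, applied to $H[X]$, gives $\|z\|^2\ge s/\beta$. Minimality of $z$ gives $\langle z,a_u-z\rangle\ge0$ for all $u\in X$. Hence $b=z/\|z\|$ satisfies $\langle b,a_u\rangle\ge\|z\|\ge\sqrt{s/\beta}$. \hfill$\square$

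\medskip
\emph{Proposition~\ref{prop:covers}.} The normalized indicator vectors of the lists in Lemma~\ref{lem:lists} form an $(s_0,\beta)$-cover with $s_0=(\beta+1)^{-\beta}$. Here $\mathcal C=V(H)$ and $h$ is the identity.

Given an $(s,R)$-cover, let $b_v$ be the vector of Lemma~\ref{lem:common} for $X=\Nb_H(v)$, or $b_v=a_v$ if $v$ is isolated. Set $a_v'=(a_v+b_v)/\|a_v+b_v\|$. Every cluster in the support of $a_v'$ has its head within distance $R+1$ of $v$. For a link $\{u,v\}$, nonnegativity gives
\begin{equation}
\langle a_u',a_v'\rangle\ge\frac{\langle a_u,b_v\rangle+\langle b_u,a_v\rangle}{4}\ge\frac12\sqrt{\frac s\beta}=:s' .
\end{equation}
So we obtain an $(s',R+1)$-cover with $4\beta s'=\sqrt{4\beta s}$. Initially $4\beta s_0\ge2^{-\beta^2}$. After $2\beta$ repetitions, $4\beta s\ge2^{-\beta^2/4^\beta}\ge1/2$ and the radius is at most $3\beta$. This is the first cover.

For the second, take the $m$ partitions of Fact~\ref{fact:mpx}. Let $\mathcal C$ consist of all their clusters, counted separately for each partition. Let $a_v$ equal $m^{-1/2}$ on the $m$ clusters containing $v$ and zero elsewhere. Then $\langle a_u,a_v\rangle\ge1/4$ on every link. \hfill$\square$

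\section{Proof of Proposition~\ref{prop:price}}
\label{app:price}

\emph{Step 1: Levels and paths.} Give $v$ the level $\ell(v)=\lceil\log_2p_v\rceil$, so that $p_v\le2^{\ell(v)}<2p_v$. Let $G_j$ be the subgraph induced by the devices of level $j$. Choose an $(s,R)$-cover of each nonempty $G_j$, and let $a_v$ be the vector of $v$ in the cover of its own level.

Fix $v$. For each $j\le\ell(v)$, let $X_{v,j}$ be the set of neighbors of $v$ at level $j$. If it is nonempty, Lemma~\ref{lem:common} applied in $G_j$ gives a unit vector $b_{v,j}$ with
\begin{equation}\label{eq:aff}
\langle b_{v,j},a_u\rangle\ge\sqrt{s/\beta}\qquad(u\in X_{v,j}).
\end{equation}
If it is empty, put $b_{v,j}=0$.

Next, scan the neighbors of $v$ of level at most $\ell(v)$ in order of nondecreasing level, and greedily select an independent set $Y(v)$. Then $|Y(v)|\le\beta$. Each $u\in X_{v,j}$ is equal or linked to a member of $Y(v)$ of level at most $j$.

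If $b_{v,j}(c)>0$, then $a_u(c)>0$ for some $u\in X_{v,j}$. Passing through this $u$, we find a device $y_{v,j,c}\in Y(v)$ and a path from it to $h(c)$ with at most $R+1$ links, all of whose devices have level at most $j$. Likewise, if $a_v(c)>0$, there is a path from $v$ to $h(c)$ with at most $R$ links within level $\ell(v)$. Fix all these paths.

\emph{Step 2: A quadratic form for each device.} Define $Q_v=Q_v^{(1)}+Q_v^{(2)}+Q_v^{(3)}$ by
\begin{align}
Q_v^{(1)}(f)&=\sum_{y\in Y(v)}\big(f(v)-f(y)\big)^2,\\
Q_v^{(2)}(f)&=\frac\beta s\sum_{j\le\ell(v)}\ \sum_{c:\,b_{v,j}(c)>0}b_{v,j}(c)^2\big(f(y_{v,j,c})-f(h(c))\big)^2,\\
Q_v^{(3)}(f)&=\frac\beta s\sum_ca_v(c)^2\big(f(v)-f(h(c))\big)^2 .
\end{align}
Consider a link $\{u,v\}$ with $j=\ell(u)\le\ell(v)$. Let $\pi(c)=a_u(c)b_{v,j}(c)/\langle a_u,b_{v,j}\rangle$, which is a probability distribution. For each $c$ in its support,
\begin{equation}
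|f(v)-f(u)|\le\sqrt{Q_v^{(1)}(f)}+|f(y_{v,j,c})-f(h(c))|+|f(h(c))-f(u)| .
\end{equation}
Average this inequality over $\pi$. By Cauchy--Schwarz, $\|a_u\|=1$ and~\eqref{eq:aff}, the average of the second term is at most $\sqrt{Q_v^{(2)}(f)}$. In the same way, using $\|b_{v,j}\|=1$, the average of the third is at most $\sqrt{Q_u^{(3)}(f)}$. Therefore
\begin{equation}
\big(f(u)-f(v)\big)^2\le3\big(Q_u(f)+Q_v(f)\big).
\end{equation}
Multiply by any feasible weights and sum over the links. Since each weighted degree is at most one,
\begin{equation}\label{eq:DQ}
\D(f)\le3\sum_vQ_v(f).
\end{equation}

\emph{Step 3: Link weights and their cost.} Bound each squared difference in $Q_v^{(2)}$ and $Q_v^{(3)}$ by $R+1$ times the sum of squared differences along its chosen path. The terms of $Q_v^{(1)}$ already correspond to links. The right side of~\eqref{eq:DQ} is then at most $E_w(f)$, for weights $w\ge0$ that do not depend on $f$.

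The cost of these weights is $\sum_vp_v\deg_w(v)=\sum_{\{u,v\}}w_{uv}(p_u+p_v)$. One unit of weight on a link with both endpoints at level at most $j$ costs at most $2\cdot2^j$. The vectors $a_v$ and $b_{v,j}$ have norm at most one. Hence the terms arising from $3Q_v$ cost at most
\begin{equation}
6\beta\,2^{\ell(v)}+\frac{6\beta(R+1)^2}{s}\Big(\sum_{j\le\ell(v)}2^j+2^{\ell(v)}\Big)\le\frac{24\beta(R+1)^2}{s}\,2^{\ell(v)}\le K_0\,p_v .
\end{equation}
The number of levels does not appear, because all levels share the links from $v$ to $Y(v)$ and the remaining costs form a geometric series. Summing over $v$ gives~\eqref{eq:price}. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:spectral}}
\label{app:main}

\emph{Theorem~\ref{thm:main}.} Every induced subgraph of $G$ has neighborhood independence at most $\beta$. So Proposition~\ref{prop:price} applies with either pair $(s,R)$ from Proposition~\ref{prop:covers}. Run Algorithm~\ref{alg:general}. In each iteration the prices sum to $2$, and \eqref{eq:price} yields
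\begin{equation}
\sum_vq_v^t\deg_{w^t}(v)\le2K_0,\qquad\max_v\deg_{w^t}(v)\le2K_0N=1/\epsilon .
\end{equation}
Let $\Phi_t=\sum_v\exp\big(\epsilon\sum_{r<t}\deg_{w^r}(v)\big)$, so that $\Phi_0=N$. Since $e^z\le1+2z$ on $[0,1]$, we have $\Phi_{t+1}\le(1+4\epsilon K_0)\Phi_t$. Thus, for every $v$,
\begin{equation}
\deg_{\bar w}(v)\le\frac{\ln\Phi_{T_0}}{\epsilon T_0}\le\frac{\ln N}{\epsilon T_0}+4K_0\le6K_0 .
\end{equation}
Each $w^t$ satisfies $\D\le E_{w^t}$, so $\D\le E_{\bar w}$. The weights $\bar w/K$ have degrees at most $1/2$. Hence $W=I-L_{\bar w}/K$ lies in $\A(G)$, is PSD, and is $K$-universal, with
\begin{equation}
K\le12K_0=576\,\beta(R+1)^2/s .
\end{equation}
The two covers give $K=O(\beta^4)$ and $K=O(\beta\log^2N)$, respectively. \hfill$\square$

\medskip
\emph{Corollary~\ref{cor:spectral}.} The eigenvalue bounds follow from $I-A\preceq K(I-W)$ and the min--max principle. Unit weights on a matching are feasible, so $\D(\one_S)\ge\nu(S)$. Applying~\eqref{eq:univ} to $\one_S$ gives the cut bound. The chain $W$ therefore has conductance $\phi\ge\Upsilon/K$, and Cheeger's inequality $\lambda_2(I-W)\ge\phi^2/2$~\cite{sinclair} gives the left side of~\eqref{eq:cheeger}.

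For the right side, which is known~\cite{otz}, the endpoints of a largest matching across a cut touch every link of that cut. Any feasible weights therefore put at most $2\nu(S)$ on the cut. For $|S|\le N/2$, the centered indicator of $S$ has squared norm at least $|S|/2$. Its Rayleigh quotient is at most $4\nu(S)/|S|$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:consensus}}
\label{app:consensus}
Write $x^0=x$ and $x^{t+1}=A_tx^t$.

\emph{Part 1.} Put $L_t=I-A_t$. Since $0\preceq L_t\preceq I$,
\begin{equation}
\|x^t\|^2-\|x^{t+1}\|^2=\langle x^t,(2L_t-L_t^2)x^t\rangle\ge\langle x^t,L_tx^t\rangle .
\end{equation}
So $\sum_{t<T}\langle x^t,L_tx^t\rangle\le\|x\|^2$. For any $f$, Cauchy--Schwarz gives
\begin{equation}\label{eq:test}
\langle f,x-x^T\rangle=\sum_{t<T}\langle f,L_tx^t\rangle\le\Big(\sum_{t<T}\langle f,L_tf\rangle\Big)^{1/2}\|x\|\le\sqrt{T\,\D(f)}\,\|x\| .
\end{equation}
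Take $f=W^nz$ with $\|z\|=1$. Then $\|f\|\le1$ and
\begin{equation}
\D(f)\le K\max_{0\le\lambda\le1}(1-\lambda)\lambda^{2n}\le\frac K{2n}.
\end{equation}
Hence $\langle z,W^nx\rangle\le\|x^T\|+\sqrt{KT/(2n)}\,\|x\|$. Maximizing over $z$ proves~\eqref{eq:psd}.

For the gap bound, let $f=x\perp\one$ be a unit eigenvector for $\lambda_2(I-W)$. If $\|x^T\|\le1/2$, then \eqref{eq:test} gives $1/2\le\sqrt{TK\lambda_2(I-W)}$.

\emph{Part 2.} Let $A$ be doubly stochastic and supported on the links and the diagonal. Then $(A+A^{\mathsf T})/2\in\A(G)$. By Jensen's inequality,
\begin{equation}
\|A^{\mathsf T}f-f\|^2=\sum_v\Big(\sum_uA_{uv}\big(f(u)-f(v)\big)\Big)^2\le\sum_{u,v}A_{uv}\big(f(u)-f(v)\big)^2\le2\D(f).
\end{equation}
Doubly stochastic matrices do not increase norms, so
\begin{equation}
\langle f,x-x^T\rangle=\sum_{t<T}\langle f-A_t^{\mathsf T}f,x^t\rangle\le T\sqrt{2\D(f)}\,\|x\| .
\end{equation}
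For $\lambda=\cos\vartheta$ we have $|p_n(\lambda)|\le1$ and $(1-\lambda)p_n(\lambda)^2\le2/(2n+1)^2$, because $1-\lambda=2\sin^2(\vartheta/2)$. Take $f=p_n(W)z$ with $\|z\|=1$. Then $\|f\|\le1$ and $\sqrt{2\D(f)}\le2\sqrt K/(2n+1)\le\sqrt K/n$. Maximizing over $z$ proves~\eqref{eq:ds}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:training}}
\label{app:training}
Put $L=I-W$, $L_t=I-A_t$ and $e^t=y^t-x^t$. Let $\delta^t$ be the update direction~\eqref{eq:opt} of the run $y$ minus that of the run $x$.

\emph{Step 1: The competing schedule as a perturbation.} For every $f$, Cauchy--Schwarz and~\eqref{eq:univ} give
\begin{equation}
|\langle f,(L_t-L)x^t\rangle|\le\big(\sqrt{\D(f)}+\|L^{1/2}f\|\big)\sqrt{\D(x^t)}\le2\sqrt K\,\|L^{1/2}f\|\sqrt{\D(x^t)} .
\end{equation}
Hence $(L_t-L)x^t=L^{1/2}\xi^t$ for some $\xi^t$ with $\|\xi^t\|^2\le4K\D(x^t)$. The difference of the runs satisfies
\begin{equation}\label{eq:err}
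e^{t+1}-e^t=-Le^t+L^{1/2}\xi^t-\eta\,\delta^t,\qquad e^0=0 .
\end{equation}
With all sums restricted to $t<T$, define
\begin{equation}
U=\sum_t\langle e^t,Le^t\rangle,\qquad S=\sum_{t\in\T}\|e^t\|^2,\qquad Z=\sum_t\|e^{t+1}-e^t\|^2,\qquad\Xi=\sum_t\|\xi^t\|^2 .
\end{equation}

\emph{Step 2: The optimizers.} For $p\in\T$, let $g_i^p=\nabla F_i^p(y_i^p)-\nabla F_i^p(x_i^p)$. Assumption~\ref{ass:loss} gives $\|g_i^p\|\le\gamma\|e_i^p\|$ and
\begin{equation}
\langle e_i^t,g_i^p\rangle\ge\alpha\|e_i^p\|^2-\gamma\|e_i^t-e_i^p\|\,\|e_i^p\| .
\end{equation}
For each lag $j<\tau$ we have $\sum_{t\ge j}\|e^t-e^{t-j}\|^2\le\tau^2Z$. Similarly, $\sum_{t\in\T}\|e^t-e^{r(t)}\|^2\le\tau^2Z$. In $\sum_t\langle e^t,\delta^t\rangle$, the terms with $p=t$ contribute at least $\alpha S$. Each of the other $\tau-1$ lags contributes at least $-\gamma\tau\sqrt{ZS}$. The proximal terms contribute at least $-\mu\tau\sqrt{ZS}$. Therefore
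\begin{equation}\label{eq:mono}
\sum_t\langle e^t,\delta^t\rangle\ge\alpha S-\Gamma\sqrt{ZS}.
\end{equation}
Each training step is the anchor of at most $\tau$ steps, so also
\begin{equation}\label{eq:delta}
\Big(\sum_t\|\delta^t\|^2\Big)^{1/2}\le\big(\gamma\tau+\mu(1+\sqrt\tau)\big)\sqrt S\le2\Gamma\sqrt S .
\end{equation}

\emph{Step 3: Energy estimate.} Since $0\preceq L\preceq I$, \eqref{eq:err} and~\eqref{eq:delta} give $\sqrt Z\le\sqrt U+\sqrt\Xi+2\eta\Gamma\sqrt S$. Using $(a+b)^2\le\frac54a^2+5b^2$,
\begin{equation}\label{eq:Z}
Z\le\tfrac54U+10\,\Xi+40\eta^2\Gamma^2S .
\end{equation}
Telescoping $\|e^t\|^2$ and applying \eqref{eq:err} and~\eqref{eq:mono},
\begin{equation}
0\le\|e^T\|^2=2\sum_t\langle e^t,e^{t+1}-e^t\rangle+Z\le-2U+2\sqrt{U\Xi}-2\eta\alpha S+2\eta\Gamma\sqrt{ZS}+Z .
\end{equation}
Insert $2\sqrt{U\Xi}\le U/4+4\Xi$ and $2\eta\Gamma\sqrt{ZS}\le Z/5+5\eta^2\Gamma^2S$, and then~\eqref{eq:Z}. This yields
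\begin{equation}
\tfrac14U+(2\eta\alpha-53\eta^2\Gamma^2)S\le16\,\Xi .
\end{equation}
Write $X=\sum_t\D(x^t)$, so that $\Xi\le4KX$. The step-size condition now gives $U\le256KX$ and $\eta\alpha S\le64KX$.

\emph{Step 4: Conclusion.} Since $\D(y^t)\le2\D(x^t)+2K\langle e^t,Le^t\rangle$, we have $\sum_t\D(y^t)\le(2+512K^2)X$, which proves~\eqref{eq:train1}. Also,
\begin{equation}
\alpha\sum_{t\in\T}\sum_i\|y_i^t-\theta\|^2\le2\alpha\sum_{t\in\T}\sum_i\|x_i^t-\theta\|^2+\frac{128KX}{\eta}.
\end{equation}
Adding $1/\eta$ times~\eqref{eq:train1} and using $K\ge1$ proves~\eqref{eq:train2}. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:wireless} and Corollary~\ref{cor:distributed}}
\label{app:formation}

\emph{Theorem~\ref{thm:wireless}.} The matrix $P$ is an orthogonal projection, and it lies in $\A(G)$ because the clusters are cliques. Each device is on at most $D$ matched links, so $B\in\A(G)$ and $0\preceq B\preceq I$. Write $E_B(f)=f^{\mathsf T}(I-B)f$, and let $\bar f_a$ be the mean of $f$ on cluster $a$.

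Let $w$ be feasible. The endpoints of the maximal matching $M_{ab}$ touch every link between clusters $a$ and $b$. So $w$ puts total weight at most $2|M_{ab}|$ on these links, and
\begin{equation}
E_w(Pf)\le\sum_{\{a,b\}}2|M_{ab}|(\bar f_a-\bar f_b)^2=4D\,E_B(Pf).
\end{equation}
We also have $E_w(f)\le2E_w(f-Pf)+2E_w(Pf)$ and $L_w\preceq2I$. Hence
\begin{equation}\label{eq:two}
\D(f)\le4\|f-Pf\|^2+8D\,E_B(Pf).
\end{equation}
The claim for $PBP$ follows from the identity $f^{\mathsf T}(I-PBP)f=\|f-Pf\|^2+E_B(Pf)$.

Finally, $E_B(Pf)\le2E_B(f)+2\|f-Pf\|^2$. So the right side of~\eqref{eq:two} is at most
\begin{equation}
20D\big(\|f-Pf\|^2+E_B(f)\big)=40D\,f^{\mathsf T}\big(I-\tfrac12(P+B)\big)f ,
\end{equation}
which proves the last claim. \hfill$\square$

\medskip
\emph{Corollary~\ref{cor:distributed}.} Condition on the event in Fact~\ref{fact:mpx}. Let $W_1,\dots,W_m$ be the block-diagonal matrices, and let $K'$ be the bound of Theorem~\ref{thm:main} for $G$. This bound also applies to every cluster. For feasible $w$, let $w^{(r)}$ be its restriction to the links inside clusters of partition $r$. It is feasible on each cluster, and $w\le\frac4m\sum_rw^{(r)}$. Hence
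\begin{equation}
E_w(f)\le\frac4m\sum_rE_{w^{(r)}}(f)\le4K'\,f^{\mathsf T}\Big(I-\frac1m\sum_rW_r\Big)f .
\end{equation}
The average of the $W_r$ is PSD and lies in $\A(G)$. The clusters have radius $O(\log N)$, so collecting their links and returning the weights takes $O(\log N)$ rounds, in parallel over all partitions. \hfill$\square$

\section{Proofs of Propositions~\ref{prop:star} and~\ref{prop:bottleneck}}
\label{app:eval}

\emph{Proposition~\ref{prop:star}.} Let $0$ be the center. For any $W\in\A(G)$, some leaf $i$ has $W_{i0}\le1/\beta$. Its indicator $f$ has $\D(f)=1$ and $f^{\mathsf T}(I-W)f=W_{i0}$. Hence $K\ge\beta$.

For a doubly stochastic schedule, $\sum_{i\ne0}(A_t)_{i0}\le1$ at every step. Some leaf $i$ therefore has $\mathbb E\sum_{t<n}(A_t)_{i0}\le n/\beta$. Let $x$ equal $1$ at $i$, $-1$ at the center, and $0$ elsewhere. All values stay in $[-1,1]$, so step $t$ changes the value at $i$ by at most $2(A_t)_{i0}$. Thus
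\begin{equation}
\mathbb E\|x^n\|\ge\mathbb E\,x_i^n\ge1-2n/\beta\ge1/2\ge\|x\|/3 .
\end{equation}
Averaging within the cluster $\{0,i\}$ sends $x$ to zero in one step. \hfill$\square$

\medskip
\emph{Proposition~\ref{prop:bottleneck}.} Let $f$ be the stated initial state, so that $\|f\|^2=N$. Every device has degree $n$ in the full network. At each step, each of the $n$ links between the cliques therefore has weight either $0$ or $1/(n+1)$. All values stay in $[-1,1]$, so one step changes $\langle f,x^t\rangle$ by at most $4n/(n+1)<4$. Hence $\langle f,x^t\rangle\ge N-4t$. If $\|x^t\|\le\|f\|/2$, then $\langle f,x^t\rangle\le N/2$, which forces $t\ge N/8$.

In Algorithm~\ref{alg:wireless} we have $D=1$, and the maximal matching is the perfect matching. The matrix $P$ makes each clique constant. The matrix $B$ then averages the two constants with equal weights. So $BP=\one\one^{\mathsf T}/N$. \hfill$\square$

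\end{document}
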